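# THE UNIFORM CENTRAL LIMIT THEOREM FOR THE KAPLAN–MEIER INTEGRAL PROCESS: A CORRECTION AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

Let $U_n(f)=\sqrt n\int f\,d(\widehat F_n-\widetilde F)$, $f\in\mathcal F$, be the Kaplan–Meier integral process under independent right censoring by $Y$, and let $\gamma(x)=1/P(Y\ge x)$. By a comparison with a Poisson process, we prove a uniform central limit theorem for $U_n$ whenever $\{\gamma f:f\in\mathcal F\}$ is an $L^2$-bounded Donsker class for the uncensored observations. This covers every subset of $L^2(\gamma\,d\widetilde F)$ with a finite bracketing entropy integral in that space. Bae and Kim stated the theorem with the entropy measured in the unweighted space $L^2(F)$. We show that their statement is false in general, and recover it when $\gamma$ is bounded where the functions do not vanish. Under their entropy condition, and with their two integrability conditions imposed on an envelope, our Donsker condition is also necessary.

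## 1. INTRODUCTION

The purpose of this paper is to give a short proof of the uniform central limit theorem for Kaplan–Meier integrals. The theorem was stated by Bae and Kim [3, Theorem 2.1]. **As printed it is false**, even for a countable class of indicators and continuous distributions (Theorem 4.1 below). We prove its conclusion after one change of hypothesis: the brackets are measured in a metric that takes the censoring into account. One of the two integrability conditions of [3] can then be dropped.

The proof rests on one observation. Apart from a boundary term, $U_n$ is a counting process martingale with predictable weights. Use these weights as probabilities for retaining the uncensored observations, and add new points to make up the lost intensity. The result is a Poisson process, and the martingale is a conditional expectation of its centred version. Jensen's inequality then bounds $U_n$ by an ordinary empirical process. No expansion of the estimator, U-statistic remainder, new chaining argument or cut-off of the functions in the right tail is needed.

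We first fix the terminology. Let $B(\mathcal F)$ be the space of bounded real functions on $\mathcal F$, with the supremum norm $\|\cdot\|_{\mathcal F}$.

**DEFINITION 1.** For an $L^2$ semimetric $\rho$, let $N_{[\,]}(\varepsilon,\mathcal F,\rho)$ be the least number of brackets $\{f:l\le f\le u\}$ with $\rho(l,u)<\varepsilon$ that cover $\mathcal F$. The bracketing integral is
$$J(\mathcal F,\rho)=\int_0^1[\ln N_{[\,]}(\varepsilon,\mathcal F,\rho)]^{1/2}\,d\varepsilon .$$

**DEFINITION 2.** The symbol $\Rightarrow$ denotes weak convergence in $B(\mathcal F)$ to a tight limit, defined through outer expectations $E^*$ as in [12]. Let $\zeta_1,\zeta_2,\dots$ be independent with law $Q$. A class $\mathcal H\subset L^2(Q)$ is *$Q$-Donsker* if the empirical process $\alpha_k(u)=k^{-1/2}\sum_{i\le k}(u(\zeta_i)-\int u\,dQ)$ converges in this sense in $B(\mathcal H)$.

We work on Polish product spaces, so Borel changes of variables and independent randomisations do not alter outer expectations.

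In 1987, Ossiander [9] proved that a subset of $L^2(Q)$ with a finite bracketing integral is $Q$-Donsker. We use this theorem for complete data, as [3] does. We also use the following standard property [12, Lemma 2.3.9 and Corollary 2.3.12]. An $L^2(Q)$-bounded Donsker class $\mathcal H$ is totally bounded in $L^2(Q)$, each $E^*\|\alpha_k\|_{\mathcal H}$ is finite, and
$$\lim_{\eta\downarrow0}\limsup_{k\to\infty}E^*\sup_{u,v\in\mathcal H,\ \|u-v\|_{L^2(Q)}<\eta}|\alpha_k(u-v)|=0. \tag{1.1}$$

In 1995, Stute [11] proved the central limit theorem for a single Kaplan–Meier integral, and [3] proceeds by estimating the five remainders in his expansion. In 2000, Akritas [1] weakened Stute's assumptions by using the martingale methods of Gill [5, 6]. Our Proposition 1, Lemma 1 and Theorem 2.2 are essentially due to these two authors; we include their short proofs. Uniform representations of product-limit integrals were obtained by Sánchez Sellero, González Manteiga and Van Keilegom [10], and Nishiyama [8] extended Ossiander's theorem to martingales by chaining. Finite-dimensional convex comparisons of jump martingales with Poisson integrals, closely related to our Lemma 2, were proved by stochastic calculus in [7, 2]. Thinning is also a classical device. What appears to be new is its use to transfer the Donsker property to the Kaplan–Meier estimator.

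Section 2 describes the model and states the results, and Section 3 proves them. Section 4, on which those proofs do not depend, contains the counterexample and a converse.

## 2. THE MAIN RESULTS

Let $X$ and $Y$ be independent, with arbitrary distribution functions $F$ and $G$. We observe $n$ independent copies $(Z_i,\delta_i)$ of $Z=\min(X,Y)$ and $\delta=1\{X\le Y\}$. Let $H$ be the distribution function of $Z$, and $\widehat F_n$ the Kaplan–Meier estimator, which puts mass only on uncensored observations.

Put $g(x)=P(Y\ge x)$. Let $\gamma=1/g$ on $\{g>0\}$ and $\gamma=0$ elsewhere. The restriction $\widetilde F$ of $F$ to $\{g>0\}$ is the subdistribution used in [11, 3]. For a class $\mathcal F$ of Borel functions, define
$$U_n(f)=n^{1/2}\int f\,d(\widehat F_n-\widetilde F),\qquad f\in\mathcal F .$$
The two integrability conditions of [3] are
$$\|f\|_\gamma^2:=\int f^2\gamma\,d\widetilde F=E[f(Z)\gamma(Z)\delta]^2<\infty \tag{2.1}$$
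and
$$\int|f|\,C^{1/2}\,d\widetilde F<\infty,\qquad\text{where } C(x)=\int_{y<x}\frac{G(dy)}{[1-H(y)][1-G(y)]}. \tag{2.2}$$
Let $d$ be the $L^2(F)$ semimetric, and let $d_\gamma(f_1,f_2)=\|f_1-f_2\|_\gamma$.

Put $m_f(x)=[1-F(x)]^{-1}\int_{(x,\infty)}f\,d\widetilde F$, with $0/0=0$, and
$$\xi(f)=f(Z)\gamma(Z)\delta-\int f\,d\widetilde F+m_f(Z)\gamma(Z)(1-\delta)-\int_{v<Z}m_f(v)\,d\gamma(v). \tag{2.3}$$
For continuous $G$ these are exactly the $\gamma$ and $\xi$ of [3], where $\gamma_1^f=m_f\gamma$ and $\gamma_2^f(x)=\int_{v<x}m_f\,d\gamma$. When $G$ has atoms, the exponential formula for $\gamma$ printed there does not give $1/g$; the formulas above are valid in all cases. Let $W$ be the centred Gaussian process with the covariance of $\xi$.

The assertion of [3, Theorem 2.1] is the following.

> **(BK)** If $J(\mathcal F,d)<\infty$ and every $f\in\mathcal F$ satisfies (2.1) and (2.2), then $U_n\Rightarrow W$, and $W$ has $d$-continuous paths.

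To state the corrected theorem, let $\zeta=Z$ if $\delta=1$ and $\zeta=\infty$ otherwise. The law $Q$ of $\zeta$ equals $g\,dF$ on $\mathbf R$. Let $\gamma\mathcal F=\{\gamma f:f\in\mathcal F\}$, with $(\gamma f)(\infty)=0$. Then $\|f\|_\gamma$ is the $L^2(Q)$ norm of $\gamma f$.

**THEOREM 2.1.** *Assume one of the following.*

(a) *Every $f\in\mathcal F$ satisfies (2.1), and $J(\mathcal F,d_\gamma)<\infty$.*

(b) *More generally, $\gamma\mathcal F$ is $Q$-Donsker and bounded in $L^2(Q)$.*

*Then $U_n\Rightarrow W$ in $B(\mathcal F)$, and $W$ has bounded, uniformly $d$-continuous paths.*

**THEOREM 2.2.** *If $f$ satisfies (2.1), then $\xi(f)$ has mean zero and finite variance, and*
$$U_n(f)-n^{-1/2}\sum_{i\le n}\xi_i(f)\to0\quad\text{in probability},$$
*where $\xi_i(f)$ is (2.3) evaluated at $(Z_i,\delta_i)$.*

**THEOREM 2.3.** *Under (b), for every $\varepsilon>0$,*
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}P^*\Big\{\sup_{d_\gamma(f_1,f_2)<\eta}|U_n(f_1)-U_n(f_2)|>\varepsilon\Big\}=0 .$$

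**REMARK 1.** Suppose that all $f\in\mathcal F$ vanish on $\{\gamma>c\}$ for some $c<\infty$. The brackets can then be taken to vanish there too, and $d_\gamma\le c^{1/2}d$ for them. So in this case (BK) holds as printed, even without (2.2). This includes uncensored data and the classes with the "tail property" of [3]. The step of [3] that fails in general is the final removal of that property.

## 3. PROOF OF THE RESULTS

Setting $f=0$ on $\{g=0\}$ changes neither $U_n(f)$ nor $\xi(f)$. We do so, and write $F$ for $\widetilde F$ in integrals of $f$. Integration by parts in (2.3) gives
$$\xi(f)=\int\gamma(t)1\{t\le Y\}\,dL_f(t),\qquad L_f(t)=f(X)1\{X\le t\}+m_f(t)1\{X>t\}. \tag{3.1}$$

*We may assume that $X$ is standard exponential.* Let $\ell=-\ln(1-F)$ and $q(t)=\inf\{x:\ell(x)\ge t\}$. After randomising at the atoms of $F$, we have $X=q(X')$ with $X'$ standard exponential and independent of $Y$. Replace $(X,Y,f)$ by $(X',\ell(Y),f\circ q)$.

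Since $q(t)\le y$ if and only if $t\le\ell(y)$, the new weight is $\gamma\circ q$, and the variables $\delta$ and $(\gamma f)(\zeta)$ are unchanged. The order of the uncensored observations relative to the censored ones is also unchanged, uncensored ones coming first at ties. Hence so are the Kaplan–Meier masses of the individual observations, and so is $U_n(f)$. Finally, the old $dL_f$ is the image under $q$ of the new one, so (3.1) is unchanged.

From now on $F(dt)=e^{-t}dt$ on $(0,\infty)$. Put
$$N(t)=\sum_i1\{Z_i\le t,\ \delta_i=1\},\qquad R(t)=\sum_i1\{Z_i\ge t\},\qquad M(t)=N(t)-\int_0^tR(u)\,du .$$
In the filtration of the observations, $M$ is a martingale with predictable variation $R\,dt$. Let $\widehat S=1-\widehat F_n$ and $T=\max_iZ_i$. Define the predictable processes
$$w(t)=\frac{\widehat S(t-)}{R(t)}\,1\{t\le T\},\qquad r(t)=n\,w(t)g(t),$$
so that $d\widehat F_n=w\,dN$. Writing $h_f=f-m_f$, we have
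$$m_f(t)=\int_0^\infty e^{-s}f(t+s)\,ds,\qquad dm_f=-h_f\,dt. \tag{3.2}$$

**PROPOSITION 1.** *If $f$ satisfies (2.1), then*
$$\sum_{i\le n}\xi_i(f)=\int h_f\gamma\,dM,\qquad U_n(f)=n^{1/2}\int h_fw\,dM-n^{1/2}\widehat S(T)m_f(T).$$

PROOF: The process $L_f$ has derivative $-h_f$ before $X$, jumps by $h_f(X)$ at $X$, and is constant afterwards. So the first formula follows from (3.1). For the second, the process $\int_0^tf\,d\widehat F_n+\widehat S(t)m_f(t)$ starts at $\int f\,dF$. On $[0,T]$ its differential is $h_fw\,dN-h_f\widehat S\,dt=h_fw\,dM$. ∎

**LEMMA 1.** *The variables*
$$\sup_{t\le T}e^t\widehat S(t),\qquad \sup_{t\le T}\frac{ne^{-t}g(t)}{R(t)},\qquad n[1-H(T)]$$
*are bounded in probability. If $g(t)>0$, then $e^t\widehat S(t-)\to1$ and $r(t)\to1$ in probability.*

PROOF: The process $e^{t\wedge T}\widehat S(t\wedge T)=1-\int_0^te^uw\,dM$ is a nonnegative martingale, so Doob's inequality gives the first bound. Its variance is at most $\int_0^te^{2u}E[R(u)^{-1};R(u)>0]\,du$, which tends to $0$ if $g(t)>0$. The two limits now follow from $R(t)/n\to e^{-t}g(t)$ and
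$$r(t)=e^t\widehat S(t-)\cdot\frac{ne^{-t}g(t)}{R(t)},\qquad t\le T. \tag{3.3}$$

For the other bounds, write $Z_i=H^{-1}(1-V_i)$ with independent uniform $V_i$. Let $V_{(k)}$ be their order statistics, with $V_{(n+1)}=1$. If $R(t)=k$, then $e^{-t}g(t)=P(Z\ge t)\le V_{(k+1)}$. Both variables are therefore at most $\max_{0\le k\le n}nV_{(k+1)}/(k\vee1)$. This is bounded in probability by the strong law, because the $V_{(k)}$ are jointly distributed as $\Gamma_k/\Gamma_{n+1}$, where $\Gamma_k$ are partial sums of independent standard exponentials. ∎

Lemma 1 has two consequences. First, $\int_T^\infty g\,dF\le1-H(T)$, so the Cauchy–Schwarz inequality gives
$$n^{1/2}\widehat S(T)|m_f(T)|=e^T\widehat S(T)\,n^{1/2}\Big|\int_T^\infty f\,dF\Big|\le B_n\|f1_{(T,\infty)}\|_\gamma, \tag{3.4}$$
where $B_n$ is bounded in probability and does not depend on $f$.

Second, for $K\ge2$ let $w_K(t)=w(t)1\{r(t)\le K,\ e^t\widehat S(t-)\le K\}$. This process is predictable. By (3.3) and Lemma 1,
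$$n\,w_Kg\le K,\qquad w_KR\le Ke^{-t},\qquad \lim_{K\to\infty}\limsup_{n\to\infty}P\{w_K\not\equiv w\}=0. \tag{3.5}$$

PROOF OF THEOREM 2.1: Multiplying brackets by $\gamma$ and applying Ossiander's theorem shows that (a) implies (b). Under (b), $(\mathcal F,d_\gamma)$ is totally bounded. Theorem 2.2 gives finite-dimensional convergence, and Theorem 2.3 gives asymptotic equicontinuity. Hence $U_n\Rightarrow W$, with bounded, uniformly $d_\gamma$-continuous paths [12, Section 1.5].

If $d(f_j,\bar f_j)\to0$ for two sequences in $\mathcal F$, then $f_j-\bar f_j$ is relatively compact in $L^2(\gamma\,d\widetilde F)$ and has no limit point other than $0$. Thus $d_\gamma(f_j,\bar f_j)\to0$, and the paths are uniformly $d$-continuous too. ∎

PROOF OF THEOREM 2.2: Since $g$ is nonincreasing, $\|f(\cdot+s)\|_\gamma\le e^{s/2}\|f\|_\gamma$. By (3.2) and Minkowski's inequality, $\|h_f\|_\gamma\le3\|f\|_\gamma$. So $\xi(f)$ has mean zero and finite variance $\|h_f\|_\gamma^2$. With $r_K=nw_Kg$,
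$$E\Big[n^{1/2}\!\int h_fw_K\,dM-n^{-1/2}\!\int h_f\gamma\,dM\Big]^2=\int_0^\infty h_f^2\gamma^2\,E\big[(r_K-1)^2R/n\big]\,dt .$$
The integrand is at most $K^2h_f^2\gamma e^{-t}$, and it tends to $0$ pointwise by Lemma 1. Hence the integral tends to $0$.

The bound (3.4) tends to $0$ in probability, because $T$ increases to $\sup\{t:g(t)>0\}$. Proposition 1 and (3.5) complete the proof. ∎

We turn to the comparison. Let $\Pi_\lambda$ be the Poisson process with intensity $\lambda Q$. It consists of the points $\zeta_1,\dots,\zeta_\nu$, where $\nu$ is an independent Poisson variable with mean $\lambda$. For a class $\mathcal G$ of functions that satisfy (2.1) and vanish on $\{g=0\}$, put
$$\kappa_\lambda(\mathcal G)=\lambda^{-1/2}E^*\Big\|\int\gamma f\,d(\Pi_\lambda-\lambda Q)\Big\|_{\mathcal G}.$$

**LEMMA 2.** *For every $s\ge0$,*
$$E^*\Big\|n^{1/2}\int f(t+s)\,w_K(t)\,M(dt)\Big\|_{\mathcal G}\le Ke^{s/2}\,\kappa_{ne^s}(\mathcal G).$$

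PROOF: Put $\lambda=ne^s$, and
$$p(t)=nw_K(t)g(t+s)/K,\qquad a(t)=ne^{-t}g(t+s).$$
By (3.5) and the monotonicity of $g$, we have $0\le p\le1$ and $pR\le a$.

Retain each point $t$ of $N$ with probability $p(t)$, using an independent uniform mark revealed at time $t$. Then add points at rate $a-pR$. To do this, take an independent unit Poisson process on $(0,\infty)^2$, revealed in order of its first coordinate, and add the time $t$ of each of its points $(t,y)$ with $y\le a(t)-p(t)R(t)$.

The resulting simple point process has intensity $pR+(a-pR)=a$. By Watanabe's theorem, a simple point process with a deterministic intensity in some filtration is Poisson [4, Chapter II, Theorem T5]. Shifted to the right by $s$, our process has intensity $\lambda Q$ on $(s,\infty)$. Complete it to a copy of $\Pi_\lambda$ by adding independent Poisson points on $(0,s]\cup\{\infty\}$.

Let $E'$ denote integration over all the auxiliary randomness, with the data held fixed. Before the shift, the $E'$-mean of the process minus its intensity is
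$$p\,dN+(a-pR)\,dt-a\,dt=p\,dM .$$
The points added at the last step contribute mean zero after centring. Hence, for all $f\in\mathcal G$,
$$E'\int\gamma f\,d(\Pi_\lambda-\lambda Q)=\int(\gamma f)(t+s)\,p(t)\,M(dt)=\frac nK\int f(t+s)\,w_K(t)\,M(dt).$$
Bound the integral on the left by a least measurable majorant of its supremum over $\mathcal G$, and average over the data. This gives the lemma, since $(\lambda/n)^{1/2}=e^{s/2}$. ∎

PROOF OF THEOREM 2.3: Let $\mathcal F_\eta=\{f_1-f_2:f_1,f_2\in\mathcal F,\ d_\gamma(f_1,f_2)<\eta\}$. Write $h_f=f-m_f$. Apply Lemma 2 with $s=0$ to the first term. For the second, use (3.2) and integrate Lemma 2 against $e^{-s}ds$. Since $1+\int_0^\infty e^{-s/2}ds=3$, we obtain
$$E^*\Big\|n^{1/2}\int h_fw_K\,dM\Big\|_{\mathcal F_\eta}\le3K\sup_{\lambda\ge n}\kappa_\lambda(\mathcal F_\eta). \tag{3.6}$$
Fubini's theorem applies here because $|m_f(t)|\le e^t\int|f|\,dF$, so the supremum of the second term may be taken over a countable $L^1(F)$-dense subclass.

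Given $\nu=k$,
$$\int\gamma f\,d(\Pi_\lambda-\lambda Q)=k^{1/2}\alpha_k(\gamma f)+(k-\lambda)\int f\,dF .$$
Put $e_k=E^*\|\alpha_k\|_{\gamma\mathcal F_\eta}$. As $|\int f\,dF|\le\eta$ on $\mathcal F_\eta$, we get $\kappa_\lambda(\mathcal F_\eta)\le E[(\nu/\lambda)^{1/2}e_\nu]+\eta$. Therefore
$$\limsup_{\lambda\to\infty}\kappa_\lambda(\mathcal F_\eta)\le\limsup_{k\to\infty}e_k+\eta,$$
and this tends to $0$ with $\eta$ by (1.1). Finally, Proposition 1, (3.4) and (3.6) give
$$P^*\{\|U_n\|_{\mathcal F_\eta}>2\varepsilon\}\le P\{w_K\not\equiv w\}+\frac{3K}{\varepsilon}\sup_{\lambda\ge n}\kappa_\lambda(\mathcal F_\eta)+P\{\eta B_n>\varepsilon\}.$$
Let $n\to\infty$, then $\eta\to0$, then $K\to\infty$. ∎

## 4. THE NECESSITY OF THE WEIGHT

We first show that (BK) fails, even if (2.1) and (2.2) are required of an envelope of the class.

**THEOREM 4.1.** *Let $X$ be uniform on $(0,1)$, and let $P(Y\ge x)=(1-x)^{1/2}$ on $[0,1]$. The constant $1$ satisfies (2.1) and (2.2). There is a countable class $\mathcal F$ of indicators with $J(\mathcal F,d)<\infty$ for which $\|U_n\|_{\mathcal F}\to\infty$ in probability along a subsequence. In particular, $U_n$ does not converge weakly in $B(\mathcal F)$.*

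PROOF: Here $\gamma(x)=(1-x)^{-1/2}$ and $C(x)\le(1-x)^{-3/2}$, which gives the first assertion.

For $k\ge1$, divide $I_k=(1-16^{-k},1)$ into $8^k$ intervals of equal length, called cells of level $k$. Let $\mathcal F$ consist of the indicators of all unions of cells of a common level. The single bracket $[0,1_{I_k}]$, of $d$-size $4^{-k}$, covers all levels from $k$ on. So for $\varepsilon>4^{-k}$,
$$N_{[\,]}(\varepsilon,\mathcal F,d)\le1+\sum_{j<k}2^{8^j}\le2^{8^k}.$$
Hence $J(\mathcal F,d)\le\sum_k4^{1-k}8^{k/2}<\infty$.

Take $n=2^{9k-2}$. Since $P(Z\in I_k)=64^{-k}$, the number of observations in $I_k$ is binomial with mean $8^k/4$. With probability tending to one, at least half of the cells of level $k$ therefore contain no observation. Their union $A$ has $\widehat F_n$-mass zero and $F$-mass at least $16^{-k}/2$. Thus
$$\|U_n\|_{\mathcal F}\ge|U_n(1_A)|\ge n^{1/2}16^{-k}/2=2^{k/2-2}.\qquad∎$$

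Lemma 1 of [3] asserts that the envelope of $\mathcal F$ satisfies (2.1) and (2.2), and the argument there relies on this. For classes with such an envelope, Theorem 2.1 covers every case in which (BK) is true. We do not claim this when the two conditions hold only for the individual functions.

**THEOREM 4.2.** *Suppose that $J(\mathcal F,d)<\infty$, and that $|f|\le\Phi$ for all $f\in\mathcal F$, where $\Phi$ is a Borel function satisfying (2.1) and (2.2). Then $U_n\Rightarrow W$ if and only if $\gamma\mathcal F$ is $Q$-Donsker.*

PROOF: Sufficiency is Theorem 2.1. For necessity, use the exponential scale of Section 3, and put $c(t)=\int_{[0,t)}e^u\,d\gamma(u)$. In terms of the original distributions,
$$c(t)=\int_{y<q(t)}\frac{d\gamma(y)}{1-F(y)}\le C(q(t)).$$
So in the new scale $\int\Phi c^{1/2}\,dF<\infty$. Consider
$$D_n(f):=U_n(f)-\alpha_n(\gamma f)=n^{1/2}\int f\,(1-1/r)\,w\,dN .$$
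A sequence of processes is asymptotically tight if and only if its marginals are tight and, with arbitrarily high limiting probability, its oscillations are arbitrarily small on the sets of a suitable finite partition [12, Theorem 1.5.6]. The marginals of $\alpha_n$ converge, and $U_n$ is asymptotically tight. It therefore suffices to verify the oscillation condition for $D_n$.

On $[0,T]$ we have $1/r=\widehat g/g$, where $\widehat g(t)=R(t)/[n\widehat S(t-)]$ is the left-continuous Kaplan–Meier estimator of $g$. Gill's martingale representation [5, 6], applied to the censoring times, gives $1/r(t)=1+\mu(t-)$ for $t\le T$. Here $\mu\ge-1$ is a centred, locally square integrable martingale on $\{t:g(t+)>0\}$, stopped at $T$, with
$$d\langle\mu\rangle=r^{-2}R^{-1}g\,d\gamma\quad\text{on }[0,T].$$

Let $A$ be the predictable set of $t\le T$ at which $1/r(t)$ and both factors in (3.3) are at most $K$. By Lemma 1 and Doob's inequality for $1+\mu$, the event $\{A=[0,T]\}$ has probability arbitrarily close to one for large $K$, uniformly in $n$. Put $\mu_K(t)=\int_{[0,t)}1_A\,d\mu$. Doob's $L^2$ inequality gives
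$$nE\sup_{u\le t}\mu_K(u)^2\le4K^3c(t)\qquad\text{whenever }g(t)>0. \tag{4.1}$$

On that event, $|D_n(f)|\le\int|f|\,d\sigma_n$ for all $f$, where $d\sigma_n=n^{1/2}|\mu_K|\,w1_A\,dN$. Since $wR\le Ke^{-t}$ on $A$, (4.1) yields
$$E\int_b^\infty\Phi\,d\sigma_n\le2K^{5/2}\int_b^\infty\Phi c^{1/2}\,dF .$$
We can make this as small as we wish by choosing $b$ suitably with $g(b)>0$.

On $[0,b]$ we have $d\sigma_n\le\Delta_n\,n^{-1}\gamma\,dN$, where $\Delta_n=K^2n^{1/2}\sup_{t\le b}|\mu_K(t)|$ is bounded in probability by (4.1). Cover $\mathcal F$ by finitely many brackets $[l_j,u_j]$ of $d$-size less than $\eta$. On the same event, the oscillation of $D_n$ over any one bracket is at most
$$2\int_b^\infty\Phi\,d\sigma_n+\Delta_n\max_j\frac1n\int(u_j-l_j)\gamma\,dN .$$
By the law of large numbers, the maximum converges to a limit not exceeding $\eta$. Choosing $K$, then $b$, then $\eta$ verifies the oscillation condition. ∎
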